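\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{{\bm p}}
\newcommand{\bq}{{\bm q}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bz}{{\bm z}}
\newcommand{\by}{{\bm y}}
\newcommand{\bg}{{\bm g}}
\newcommand{\be}{{\bm e}}
\newcommand{\bbf}{{\bm f}}
\newcommand{\bl}{{\bm\ell}}
\newcommand{\bpi}{{\bm\pi}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\blam}{{\bm\lambda}}
\newcommand{\bsig}{{\bm\sigma}}
\newcommand{\btau}{{\bm\tau}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bPi}{{\bm\Pi}}
\newcommand{\bPhi}{{\bm\Phi}}
\newcommand{\bC}{{\bm C}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bK}{{\bm K}}
\newcommand{\bR}{{\bm R}}
\newcommand{\bU}{{\bm U}}
\newcommand{\bV}{{\bm V}}
\newcommand{\one}{{\mathds 1}}
\newcommand{\cS}{{\mathcal S}}
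\newcommand{\cB}{{\mathcal B}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\huge $\ell_1$-Contractive Nonlinear Markov Chains\\ Can Mix in Diameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a nonlinear Markov chain on a network can reach a prescribed distribution. The chains we construct share three features with models of opinion dynamics: they are time-invariant, they are contractive (nonexpansive) in $\ell_1$, and the transition probabilities out of a node depend only on the probability of that node. For every strongly connected network of diameter $D$ and every target $\bpi$, we design such a chain that fixes $\bpi$ and is within $O(D/t)$ of it after $t$ steps, from every initial distribution. The constant is absolute. Thus neither diffusion nor bottlenecks, which limit linear chains, limit nonlinear ones, and on every undirected network the fastest mixing time is $\Theta(D)$. A second design works for any unknown total mass up to one, and reaches a prescribed accuracy $\epsilon$ in $O(D\epsilon^{-1}\log^4(2/\epsilon))$ steps. It gives approximate averaging without auxiliary memory. On a family of trees every order-preserving chain needs order $D/\epsilon$ steps, so in the worst case the first bound is sharp and the second is sharp up to logarithms. We also quantify the effect of persistent disturbances on the first design.
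\end{abstract}

\noindent{\bf Keywords:} nonlinear Markov chains, $\ell_1$-contractivity, fastest mixing, influence networks, distributed averaging.

\section{Introduction}

In models of reflected appraisal, social power moves over an influence network, and each individual adjusts the weights she gives to others according to her own current power \cite{jia15,xu,jia17}. The result is a nonlinear Markov chain \cite{kolokoltsov}. Askarzadeh, Fu, Halder, Chen and Georgiou \cite{afhcg} showed that many such chains have a stochastic Jacobian and are therefore contractive in $\ell_1$, and they built a stability theory on this fact. Related ergodicity criteria appear in \cite{butkovsky,ghosh}. These results certify convergence. They do not say what speed the network permits, or whether the nonlinearity can increase it.

For linear chains the corresponding question is the fastest mixing problem \cite{bdx}, and there are two obstacles. The first is diffusion: on a path with $n$ nodes, every chain needs order $n^2$ steps to approach the uniform distribution. The second is bottlenecks: on two cliques joined by an edge, every chain that fixes the uniform distribution needs order $n$ steps, although the diameter is three. Giving the walker memory, or \emph{lifting}, removes the first obstacle \cite{clp}. It does not remove the second if the lifted chain must keep the target invariant or mix from every initial state \cite{ats}. Mixing in diameter time has been obtained with a clock \cite{otz}, with a specially initialized lift \cite{ats}, and with post-selection \cite{jss}. Without such devices, a reversible chain whose equilibrium is only $\epsilon$-close to the target can have relaxation time $O(D^2/\epsilon)$ \cite{otz}. We show that a contractive nonlinearity removes both obstacles.

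To be specific, let $G$ be a strongly connected directed graph on $\{1,\ldots,n\}$, $n\ge2$, with a loop at every node, and let $D$ be its diameter. A matrix is \emph{on $G$} if it vanishes off the edges. We consider
\begin{equation}\label{eq:chain}
\bp(t+1)=\bbf(\bp(t)):=\bPi(\bp(t))^\top\bp(t),
\end{equation}
where $\bPi(\bp)$ is a row-stochastic matrix on $G$ for every $\bp\ge0$. The map $\bbf$ preserves the mass $\|\bp\|_1$, and hence the probability simplex $\cS_{n-1}$. The chain is \emph{order-preserving} if $\bp\le\bq$ implies $\bbf(\bp)\le\bbf(\bq)$. For differentiable $\bbf$, this says that the Jacobian is stochastic throughout the orthant. The \emph{mixing time} to $\bpi\in\cS_{n-1}$ is the first time from which $\|\bp(t)-\bpi\|_1\le\frac12$ holds for all $\bp(0)\in\cS_{n-1}$.

Our constructions lie in a smaller class. A \emph{local rule} is a family of nondecreasing functions $F_{ij}:[0,\infty)\to[0,\infty)$, identically zero off the edges, with $\sum_jF_{ij}(x)=x$. It defines the order-preserving chain
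\begin{equation}\label{eq:local}
\bbf(\bp)_j=\sum_iF_{ij}(p_i),\qquad \Pi_{ij}(\bp)=F_{ij}(p_i)/p_i,
\end{equation}
where rows with $p_i=0$ are immaterial. A node has no clock and no auxiliary state, and it does not observe its neighbors. The rule is designed in advance from $G$ and $\bpi$. The rules in our two main theorems have the form
\begin{equation}\label{eq:form}
\bPi(\bp)=\bI-\bR_0(\bp)-\bR_1(\bp)+\bR_0(\bp)\bC_0+\bR_1(\bp)\bC_1 .
\end{equation}
Here $\bC_0,\bC_1$ are fixed stochastic matrices on $G$, and $\bR_0,\bR_1$ are diagonal with $i$th entries depending only on $p_i$. This combines the two forms studied in \cite{afhcg}, which blend $\bI$ with one influence matrix, or two influence matrices with each other.

Our main result, Theorem~\ref{thm:main}, gives for every $G$ and $\bpi$ a local rule with $\bbf(\bpi)=\bpi$ and
\[
\|\bp(t)-\bpi\|_1\le 1200\,D/t\quad\mbox{for all }\bp(0)\in\cS_{n-1},\ t\ge1 .
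\]
The bound does not involve $n$, the conductance, or the smallest entry of $\bpi$. We have not tried to optimize constants.

The paper is organized as follows. Section~\ref{sec:diss} gives a certificate for the decay of $\ell_1$-distances that does not use the induced gain of the Jacobian. Section~\ref{sec:models} constructs the chains, for unit mass (Theorem~\ref{thm:main}) and for unknown mass at most one (Theorem~\ref{thm:unknown}). Section~\ref{sec:lower} proves the lower bounds, and shows that reinforcement with a single influence matrix cannot achieve diameter time on a path. Section~\ref{sec:dist} treats disturbances, and Section~\ref{sec:conclusion} lists open questions.

\section{$\ell_1$-dissipation}\label{sec:diss}

Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)_+$ are entrywise. We write $\bp[A]:=\sum_{i\in A}p_i$, and $\be_i$ for the $i$th unit vector. As in \cite{afhcg}, contractive means that distances do not increase. We first recall a standard fact \cite{ct}.

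\begin{lemma}\label{lem:ct}
An order-preserving chain satisfies
\begin{equation}\label{eq:ct}
\|(\bbf(\bp)-\bbf(\bq))_+\|_1\le\|(\bp-\bq)_+\|_1
\end{equation}
for all $\bp,\bq\ge0$. In particular, it is contractive in $\ell_1$.
\end{lemma}

\begin{proof}
We have $\bbf(\bp)-\bbf(\bq)\le\bbf(\bp\vee\bq)-\bbf(\bq)$. The right side is nonnegative and has mass $\|(\bp-\bq)_+\|_1$. This proves \eqref{eq:ct}. Adding the same inequality with $\bp,\bq$ exchanged gives contractivity.
\end{proof}

The \emph{excess} of a trajectory over a vector $\bw$ is
\[
E_\bw(t):=\|(\bp(t)-\bw)_+\|_1,
\]
and its \emph{deficit} is $\|(\bw-\bp(t))_+\|_1$. They differ by the constant $\|\bp(0)\|_1-\|\bw\|_1$. If $\bw$ is a fixed point, of any mass, both are nonincreasing.

We say that $\bbf$ has a \emph{layer} with base $\bw\ge0$, width $\bl\ge0$ and stochastic kernel $\bK$ if
\begin{equation}\label{eq:layer}
\bbf(\bw+\bz)=\bw+\bK^\top\bz\quad\mbox{for all }0\le\bz\le\bl .
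\end{equation}
The next statement is our basic tool. It says that if fictitious mass can be carried through a layer, from nodes above it to nodes below it, then the actual excess falls by at least the amount delivered.

\begin{prop}\label{prop:cert}
Let $\bp(t)$ be a trajectory of an order-preserving chain with a layer \eqref{eq:layer}. Let $\bz(0)=0$ and, for $t=1,\ldots,T$,
\[
\bz(t)=\bK^\top\bz(t-1)+\bsig(t)-\btau(t),\qquad 0\le\bz(t)\le\bl,
\]
with insertions $\bsig(t)\ge0$ and removals $\btau(t)\ge0$. Suppose that $\sigma_i(t)>0$ only if $p_i(t)>w_i+\ell_i$. Then
\begin{equation}\label{eq:cert}
\sum_{t=1}^T\ \sum_{i:\,p_i(t)\le w_i}\tau_i(t)\le E_\bw(0)-E_\bw(T).
\end{equation}
\end{prop}

\begin{proof}
Put $e(t):=\|(\bp(t)-\bw-\bz(t))_+\|_1$. Fix $t\ge1$, let $d(t)$ be the inner sum in \eqref{eq:cert}, and let $S:=\{i: p_i(t)>w_i+z_i(t)\}$. By \eqref{eq:layer},
\begin{align*}
\bp(t)-\bw-\bz(t)={}&\bbf(\bp(t-1))-\bbf(\bw+\bz(t-1))\\
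&-\bsig(t)+\btau(t).
\end{align*}
Sum over $S$ and apply \eqref{eq:ct}. The set $S$ contains the support of $\bsig(t)$ and no node with $p_i(t)\le w_i$. Hence
\[
e(t)\le e(t-1)-\|\bsig(t)\|_1+\|\btau(t)\|_1-d(t).
\]
Also $\|\bz(t)\|_1=\|\bz(t-1)\|_1+\|\bsig(t)\|_1-\|\btau(t)\|_1$. Thus $e(t)+\|\bz(t)\|_1$ falls by at least $d(t)$ at step $t$. It equals $E_\bw(0)$ at time $0$ and is at least $E_\bw(T)$ at time $T$.
\end{proof}

Layers with kernel $\bI$ will be called \emph{holding layers}.

\begin{lemma}\label{lem:hold}
Suppose an order-preserving chain has a holding layer with base $\bw-\bl$ and width $\bl$, and that $\bp(0)\ge\bw-\bl$. Then $\bp(t)\ge\bw-\bl$ for all $t$, and $p_i(T)<w_i$ implies $p_i(t)<w_i$ for all $t\le T$.
\end{lemma}

\begin{proof}
The first claim holds because $\bw-\bl$ is a fixed point. Then $\bp(t)\wedge\bw$ lies in the layer and is a fixed point too. Hence $\bp(t+1)\ge\bp(t)\wedge\bw$.
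\end{proof}

\begin{remark}
The quantities $E_\bw$ are discrete analogues of Kruzhkov's entropies for scalar conservation laws \cite{kruzhkov}. Moving different levels of a density by different linear rules, as we do next, is the idea behind Brenier's transport-collapse scheme \cite{brenier}. For the use of $\ell_1$-contractivity in monotone flow networks, see \cite{como}.
\end{remark}

\section{Layered-influence models}\label{sec:models}

A \emph{flow} is a nonnegative matrix $\bPhi$ on $G$. Its \emph{load} is the vector $\bPhi\one$, and it is \emph{balanced} if $\bPhi^\top\one=\bPhi\one$. A \emph{kernel} of $\bPhi$ is a stochastic matrix $\bK$ on $G$ with $\bPhi=\diag(\bPhi\one)\bK$.

Fix a root $o$, a tree of shortest paths into $o$, and a tree of shortest paths out of $o$. For $\bnu\ge0$, let $\bU_\bnu$ be the flow obtained by adding, for each $v$, the weight $\nu_v$ to every edge of the path from $v$ to $o$. Define $\bV_\bnu$ in the same way from the paths from $o$ to $v$. The flow $\bU_\bnu+\bV_\bnu$ is a sum of closed walks, so it is balanced. Each of the two loads has mass at most $D\|\bnu\|_1$.

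Given $\bpi\in\cS_{n-1}$, let $\bnu$ solve
\[
\bnu=\bpi+\frac1{4D}(\bU_\bnu+\bV_\bnu)\one .
\]
The linear map on the right is nonnegative and has $\ell_1$-norm at most $\frac12$. The Neumann series therefore gives a solution, and
\begin{equation}\label{eq:nu}
\bnu\ge\bpi,\qquad\|\bnu\|_1\le2,\qquad(\bU_\bnu+\bV_\bnu)\one\le4D\bnu .
\end{equation}
Set
\[
\bU:=\bU_\bnu+2D\,\be_o\be_o^\top,\quad \bV:=\bV_\bnu,\quad\blam:=2(\bU+\bV)\one .
\]
By \eqref{eq:nu},
\begin{equation}\label{eq:lambda}
\|\blam\|_1\le12D,\qquad\lambda_i\le8D\nu_i\ \mbox{ for }i\ne o .
\end{equation}
Let $\bC_0$ move each $i\ne o$ one step along the tree toward $o$, and hold $o$ in place. It is a kernel of $\bU$. Let $\bC_1$ be a kernel of $\bV$.

A \emph{stack} is a finite or countable family of flows, ordered from bottom to top, whose sum is finite and balanced. Denote its total load by $\bar\bw$. A stack defines a local rule as follows. Let $\bPhi$ be one of its flows, with kernel $\bK$, and let $\bw$ be the total load of the flows beneath it. Set
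\[
F_{ij}'(x)=K_{ij}\quad\mbox{for }w_i<x<w_i+(\bPhi\one)_i .
\]
These intervals are disjoint and fill $[0,\bar w_i]$ up to a null set. For $x>\bar w_i$ set $F_{ij}'(x)=(\bC_0)_{ij}$, and integrate from $F_{ij}(0)=0$.

Then $F_{ij}(w_i)$ is the $(i,j)$ entry of the sum of the flows beneath $\bPhi$. Whenever that sum is balanced, $\bbf$ has a layer with base $\bw$, width $\bPhi\one$ and kernel $\bK$. Likewise, $\bbf(\bar\bw+\bz)=\bar\bw+\bC_0^\top\bz$ for all $\bz\ge0$. So $\bar\bw+c\,\be_o$ is a fixed point for all $c\ge0$, and comparison with the trajectory from $\bp(0)\vee\bar\bw$ gives
\begin{equation}\label{eq:top}
p_i(t)\le\bar w_i\quad\mbox{for all }i\ne o\mbox{ and }t\ge D .
\end{equation}

A \emph{block of size $\delta>0$} consists of the four consecutive flows
\[
\delta\bV,\quad\delta\bU,\quad\delta\bU,\quad\delta\bV,
\]
listed from the bottom up. Its load is $\delta\blam$, and both of its halves are balanced. Our stacks consist of blocks and of multiples of $\diag(\bpi)$, whose kernel is $\bI$. They therefore have the form \eqref{eq:form}. If $\bw$ is the load beneath a block, its first flow gives a layer with base $\bw$ and kernel $\bC_1$. Its third flow gives a layer with kernel $\bC_0$ and base
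\[
\bw':=\bw+\tfrac12\delta\blam .
\]

A state filled to the top of the first flow carries a net current away from the root, and one filled to the top of the third carries a net current toward it. The amount of mass at a node thus plays the role of the direction that a lifted walker would remember. The next proposition shows that a block dissipates at a steady rate as long as some nodes lie above it and others stay below it.

\begin{prop}\label{prop:block}
In such a stack, consider a block of size $\delta$ with $\bw,\bw'$ as above. Let $\bp(t)$ be a trajectory and $\beta>0$. Suppose that, for $t=1,\ldots,T$,
\begin{itemize}
\item[i)] $p_i(t)\le w_i$ on a fixed set $B$ with $\bnu[B]\ge\beta$,
\item[ii)] the set $A_t:=\{i:p_i(t)>w_i+\delta\lambda_i\}$ contains $o$ or has $\bnu[A_t]\ge\beta$.
\end{itemize}
Then $E_\bw+E_{\bw'}$ falls by at least $\delta\beta(T-2D)$ between times $0$ and $T$.
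\end{prop}

\begin{proof}
Call $t\in\{1,\ldots,T\}$ \emph{high} if $p_o(t)>w'_o$, and \emph{low} otherwise. Let $T_h$ and $T_l$ count these times. We apply Proposition~\ref{prop:cert} twice, describing $\bz(t)$ as a collection of parcels.

First use the layer with base $\bw$ and width $\delta\bV\one$. At every high time, insert at $o$ one parcel of mass $\delta\nu_v$ for each $v\ne o$. This is permitted, since $w_o'\ge w_o+\delta(\bV\one)_o$. Each parcel moves one edge per step along the outward tree and is removed on reaching $v$. After removals, the parcels at a node $i$, if any, come from a single insertion time and are exactly those addressed to the strict descendants of $i$. Their mass is $\delta(\bV\one)_i$, and they split according to row $i$ of $\bV$. Thus $\bz$ stays within the width and moves by $\bC_1$.

If there is a high time, then $o\notin B$. Parcels inserted by time $T-D$ arrive by time $T$, and by i) those addressed to $B$ are counted in \eqref{eq:cert}. Hence
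\begin{equation}\label{eq:high}
E_\bw(0)-E_\bw(T)\ge\delta\beta(T_h-D).
\end{equation}

Next use the layer with base $\bw'$ and width $\delta\bU\one$. At a low time $t$ we have $o\notin A_t$, so $\bnu[A_t]\ge\beta$. At each such time, insert a parcel of mass $\delta\nu_v$ at every $v\in A_t$, and remove all parcels that are at $o$. The insertions are permitted, since $\bw+\delta\blam\ge\bw'+\delta\bU\one$. Parcels move by $\bC_0$.

We check the width. A node $i\ne o$ holds at most one parcel from each $v$ whose path to $o$ contains $i$, so $z_i(t)\le\delta(\bU\one)_i$. The parcels waiting at $o$ were all at other nodes just after the latest low time. Therefore
\[
z_o(t)\le\delta\|\bU_\bnu\one\|_1\le2D\delta=\delta(\bU\one)_o .
\]
Every removal occurs when $p_o(t)\le w_o'$, so it is counted in \eqref{eq:cert}. Parcels reach $o$ within $D$ steps, so all are removed, except possibly those inserted at the last $D$ low times. Hence
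\begin{equation}\label{eq:low}
E_{\bw'}(0)-E_{\bw'}(T)\ge\delta\beta(T_l-D).
\end{equation}
Adding \eqref{eq:high} and \eqref{eq:low} completes the proof.
\end{proof}

\subsection{\bf Case of unit mass}

\begin{thm}\label{thm:main}
Let $G$ be strongly connected with diameter $D$, and let $\bpi\in\cS_{n-1}$. There is a local rule of the form \eqref{eq:form}, with $\bbf(\bpi)=\bpi$, such that for all $\bp(0)\in\cS_{n-1}$ and $t\ge1$:
\begin{itemize}
\item[(a)] $\|\bp(t)-\bpi\|_1\le1200\,D/t$.
\item[(b)] $\|\bp(t)-\bpi\|_1\le4\cdot2^{-\pi_{\min}t/(150D)}$, where $\pi_{\min}:=\min_i\pi_i$.
\end{itemize}
\end{thm}

\begin{proof}
Put $\diag(\bpi)$ at the bottom of the stack. Above it place blocks of sizes $\delta_k:=2^{-k}/(48D)$, $k\ge1$, with block $k+1$ directly beneath block $k$. Then $\bpi$ is a fixed point, block $k$ extends from $\bpi+\delta_k\blam$ to $\bpi+2\delta_k\blam$, and $\bar\bw=\bpi+\blam/(48D)$. By \eqref{eq:lambda} and \eqref{eq:top},
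\begin{equation}\label{eq:top1}
p_i(t)-\pi_i\le\nu_i/6\quad\mbox{for }i\ne o,\ t\ge D .
\end{equation}
Let $m(t):=\frac12\|\bp(t)-\bpi\|_1$. This is both the excess and the deficit relative to $\bpi$. It is nonincreasing and at most one.

Fix $k\ge1$, and put $\mu:=2^{-k}$ and $\beta:=\max\{\mu,\pi_{\min}\}\le\frac12$. Suppose that
\[
s\ge D,\qquad m(s)\le2\mu,\qquad m(s+T)>\mu .
\]
We verify the hypotheses of Proposition~\ref{prop:block} for block $k$ between times $s$ and $s+T$.

Let $B:=\{i:p_i(s+T)<\pi_i\}$. By Lemma~\ref{lem:hold}, these nodes lie below $\bpi$ throughout. We have $\bpi[B]\ge m(s+T)>\mu$. In particular $B$ is nonempty, and so $\bnu[B]\ge\bpi[B]\ge\beta$.

Next, $\|2\delta_k\blam\|_1\le\mu/2$. If $o\notin A_t$, then \eqref{eq:top1} gives
\[
\mu<m(t)\le\mu/2+\bnu[A_t]/6 .
\]
Thus $A_t$ is nonempty and $\bnu[A_t]>3\mu$, so $\bnu[A_t]\ge\beta$.

Both $\bw$ and $\bw'$ lie between $\bpi$ and $\bpi+2\delta_k\blam$. Hence each of $E_\bw,E_{\bw'}$ is at most $2\mu$ at time $s$ and exceeds $\mu/2$ at time $s+T$. Proposition~\ref{prop:block} yields
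\[
\frac{\mu}{48D}\,\beta\,(T-2D)<3\mu,
\]
and so $T<145D/\beta$. It follows that, after time $D$, $m$ passes from at most $2\mu$ to at most $\mu$ within $146D/\beta$ steps.

Using $\beta\ge\mu$ and summing over the scales, $m(t)\le2^{-k}$ whenever $t\ge292D\,2^k$ and $k\ge0$. Therefore $m(t)\le584D/t$ for all $t\ge1$, which proves (a). If $\pi_{\min}>0$, then using $\beta\ge\pi_{\min}$ gives $m(t)\le2^{-k}$ whenever $t\ge147kD/\pi_{\min}$. This proves (b), which is trivial when $\pi_{\min}=0$.
\end{proof}

\subsubsection{Example}
For the uniform target, the mixing times compare as follows.
\begin{center}
\begin{tabular}{lcc}
network & linear, fixing $\bpi$ & Theorem~\ref{thm:main}\\ \hline
path & $\Omega(n^2)$ & $\Theta(n)$\\
complete binary tree & $\Omega(n)$ & $\Theta(\log n)$\\
dumbbell & $\Omega(n)$ & $\Theta(1)$
\end{tabular}
\end{center}
The dumbbell consists of two equal cliques joined by an edge. The last two linear bounds follow from the bottleneck inequality \cite[Ch.~7]{lp}. The nonlinear chain avoids it by letting mass accumulate temporarily at the bottleneck, as any fast scheme must.

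\begin{remark}
Gathering mass at a root and redistributing it is also the idea behind the diameter-time schemes of \cite{jss,otz}, where an added state or a clock tells the walker which way to go. Retaining mass up to $\pi_i$ and passing on the surplus is the filling rule for Markov chains \cite{lw}. Stabilization of distributions by density feedback has been studied in swarm control \cite{bch,beb}. The new element here is that alternating layers encode the direction of travel in the occupation probability itself, while preserving contractivity.
\end{remark}

\subsection{\bf Case of unknown mass}

In Theorem~\ref{thm:main}, node $i$ knows the value $\pi_i$ that it should reach. We now suppose that only the proportions $\bpi$ are known, so that the network has to find the correct level. It does so by bisection.

\begin{thm}\label{thm:unknown}
Let $G$ and $\bpi$ be as in Theorem~\ref{thm:main}, and let $J\ge1$ be an integer. There is a piecewise linear local rule of the form \eqref{eq:form} such that, for every $\bp(0)\ge0$ with mass $M\le1$,
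\[
\|\bp(t)-M\bpi\|_1\le20J\,2^{-J}\quad\mbox{for all }t\ge33DJ^32^J .
\]
Thus, for each $\epsilon\in(0,1)$, some local rule reaches and keeps accuracy $\epsilon$ within $O(D\epsilon^{-1}\log^4(2/\epsilon))$ steps.
\end{thm}

\begin{proof}
Let $h:=2^{-J}$. Stack $2^J$ copies of $h\diag(\bpi)$. For $1\le k<2^J$, insert above the $k$th copy a block of size
\[
\delta_k:=\frac{\rho_kh^2}{6DJ},
\]
where $\rho_k$ is the largest power of two that divides $k$. Since $\sum_k\rho_k=J/(2h)$, the total load $\bg:=\sum_k\delta_k\blam$ of the blocks satisfies $\|\bg\|_1\le h$. The vectors
\[
\bw^k:=kh\bpi+\sum_{1\le l<k}\delta_l\blam,\qquad0\le k\le2^J,
\]
are fixed points. Block $k$ rests on $\bw^k$, and the last of these vectors is $\bar\bw$. For $a<b$ let
\[
\cB(a,b):=\{\bq:\bw^a\le\bq\le\bw^b\},
\]
where the upper bound at the root is omitted if $b=2^J$. These sets are forward invariant, and $\bp(D)\in\cB(0,2^J)$ by \eqref{eq:top}.

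Fix $1\le k<2^J$, and write $\rho=\rho_k$, $\bw=\bw^k$ and $\bw'=\bw+\frac12\delta_k\blam$. Let $\bq(t)$ be any trajectory in $\cB(k-\rho,k+\rho)$. Let $m(t)$ be the smaller of its excess and its deficit relative to $\bw$. We claim that
\begin{equation}\label{eq:stage}
m(32DJ^2/h)<4h .
\end{equation}

The function $m$ is nonincreasing and differs from $E_\bw$ by a constant. Hence $\Psi:=2m+E_{\bw'}-E_\bw$ differs from $E_\bw+E_{\bw'}$ by a constant. Since $\|\bw'-\bw\|_1\le h$ and $m\le\|\bw\|_1\le1$,
\begin{equation}\label{eq:psi}
2m-h\le\Psi\le2m\le2 .
\end{equation}
Suppose that $\mu:=m(s)\ge4h$, and put $T:=4DJ/(\rho h)$. We show that $\Psi$ falls by at least $\mu/(4\rho)$ in the next $T$ steps.

Let $\by(t)$ be the trajectory from $\by(0):=\bq(s)\vee(\bw-h\bpi)$. It stays in $\cB(k-\rho,k+\rho)$ and dominates $\bq(s+t)$. Initially it has the same excesses over $\bw$ and $\bw'$ as $\bq(s)$. It therefore suffices to show that $E_\bw+E_{\bw'}$ falls by at least $\mu/(4\rho)$ along $\by$. Assume that it falls by less.

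Since $(\bw-\bq(s))_+\le\bg+\rho h\bpi$, we have
\begin{align*}
(\bw-\by(0))_+&=(\bw-\bq(s))_+\wedge h\bpi\\
&\ge\rho^{-1}\big((\bw-\bq(s))_+-\bg\big).
\end{align*}
The initial deficit of $\by$ is thus at least $(\mu-h)/\rho\ge3\mu/(4\rho)$, and its deficit at time $T$ exceeds $\mu/(2\rho)$. Let $B:=\{i:y_i(T)<w_i\}$. By Lemma~\ref{lem:hold}, applied to the holding layer beneath $\bw$, these nodes lie below $\bw$ throughout and the final deficit is at most $h\bpi[B]$. Hence
\[
\bnu[B]\ge\bpi[B]\ge\beta:=\frac{\mu}{2\rho h}.
\]
The excess of $\by$ over $\bw$ stays above $3\mu/4$. If $o\notin A_t$, this excess is at most $\|\bg\|_1+\rho h\,\bpi[A_t]$, so $\bnu[A_t]\ge\bpi[A_t]\ge\beta$. Finally, $\rho h\le\frac12$ gives $T-2D\ge3DJ/(\rho h)$. By Proposition~\ref{prop:block}, the fall is at least
\[
\frac{\rho h^2}{6DJ}\cdot\frac{\mu}{2\rho h}\cdot\frac{3DJ}{\rho h}=\frac{\mu}{4\rho},
\]
a contradiction.

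By \eqref{eq:psi}, as long as $m\ge4h$, each window of $T$ steps multiplies $\Psi$ by at most $1-1/(8\rho)$. If $m\ge4h$ still held after $8\rho J$ windows, we would have $7h\le\Psi\le2e^{-J}\le2h$. This proves \eqref{eq:stage}.

At the time in \eqref{eq:stage}, $\bq$ is within $4h$ of either $\bq\wedge\bw\in\cB(k-\rho,k)$ or $\bq\vee\bw\in\cB(k,k+\rho)$. Start from $\bp(D)$ with $k=\rho=2^{J-1}$. After each stage, restart from this nearby point and take for $k$ the midpoint of the new interval. After $J$ stages we obtain a trajectory $\bq(t)$ in some $\cB(a,a+1)$. By contractivity,
\[
\|\bp(t)-\bq(t)\|_1\le4Jh\quad\mbox{for all }t\ge D+32DJ^3/h .
\]
It follows that $\|(ah\bpi-\bp(t))_+\|_1\le4Jh$. Also $M\le(a+2+4J)h$. This follows from $\bq\le\bw^{a+1}$ if $a+1<2^J$, and from $M\le1$ otherwise. Hence
\[
\|\bp(t)-M\bpi\|_1=2\|(M\bpi-\bp(t))_+\|_1\le2(8J+2)h\le20Jh .
\]
For the last assertion, take the least $J$ with $20J2^{-J}\le\epsilon$.
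\end{proof}

\subsubsection{Example}
Let $\bpi$ be uniform, let agent $i$ hold an opinion $x_i(0)\in[0,1]$, and put $p_i=x_i/n$. Then $M$ is the average $\bar x$ of the initial opinions. For each fixed $\epsilon$, Theorem~\ref{thm:unknown} gives
\[
\frac1n\sum_i|x_i(t)-\bar x|\le\epsilon
\]
after $O(D)$ steps, with one real number stored per agent. Individual values may leave $[0,1]$.

\begin{remark}
Olshevsky and Tsitsiklis \cite{ot} proved that on a path, differentiable rules with one real state per node that converge to the exact average need order $n^2$ steps. The example shows that a fixed absolute tolerance lowers this to $O(n)$. Some tolerance is necessary in Theorem~\ref{thm:unknown}. Suppose a local rule on the dumbbell fixes the uniform $\bpi$ exactly, and start from $\bpi$ restricted to one clique. Then $\bp(t)\le\bpi$, so at most $1/n$ crosses the bridge per step.
\end{remark}

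\section{Lower bounds}\label{sec:lower}

\subsection{\bf Case of arbitrary chains}

\begin{prop}
Let $G$ be undirected and $\bpi\in\cS_{n-1}$. Every chain \eqref{eq:chain} has mixing time at least $D/2$. Hence the least mixing time among local rules lies between $D/2$ and $2400D$.
\end{prop}

\begin{proof}
Start from point masses at two nodes at distance $D$. For $t<D/2$ the two trajectories have disjoint supports, so one of them is at distance at least $1$ from $\bpi$. The upper bound follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{\bf Case of order-preserving chains}

The factor $1/\epsilon$ cannot be removed, even if every node observes the whole vector $\bp$. For $N\ge2$ and $L\ge1$, form a tree $\cT_{N,L}$ as follows. Attach $N$ paths of $L$ nodes each to a center $o$, and attach $NL$ leaves to the far end of each path. Then $n=1+NL+N^2L$ and $D=2L+2\le4L$. Under the uniform distribution $\bpi$, the leaves of one branch have mass
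\[
\mu:=\frac{NL}{n}\ge\frac1{2N}.
\]
The set $P$ of all $NL$ path nodes also has mass $\mu$.

\begin{thm}\label{thm:lower}
Let $\bbf$ be an order-preserving chain on $\cT_{N,L}$, let $\bpi$ be uniform, and let $\epsilon=1/(8N)$. If $\|\bbf^t(\bp)-\bpi\|_1\le\epsilon$ for all $\bp\in\cS_{n-1}$, then
\[
t\ge\frac{NL}4\ge\frac{D}{128\,\epsilon}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:ct} and Brouwer's theorem, $\bbf$ has a fixed point $\bw\in\cS_{n-1}$. It satisfies $\|\bw-\bpi\|_1\le\epsilon\le\mu/4$. Let $\bq(s)$ be the trajectory from $\bw+\frac34\mu\be_o$. Since $\bq(s)\ge\bw$,
\[
\bq(s)[P]\le\bw[P]+\tfrac34\mu\le2\mu .
\]
Some $v\in P$ therefore has $\sum_{s<t}q_v(s)\le2\mu t/(NL)$. Let $Z$ be the set of nodes beyond $v$ in its branch. It contains the leaves of that branch, so $\bw[Z]\ge\frac34\mu$.

Obtain $\bp(0)\in\cS_{n-1}$ from $\bw$ by moving mass $\frac34\mu$ from $Z$ to $o$. Then $\bp(s)\le\bq(s)$ for all $s$. Mass enters $Z$ only from $v$, so
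\[
\bp(t)[Z]\le\bw[Z]-\tfrac34\mu+\frac{2\mu t}{NL}.
\]
Both $\bp(t)[Z]$ and $\bw[Z]$ are within $\epsilon/2$ of $\bpi[Z]$. Hence $2\mu t/(NL)\ge\frac34\mu-\epsilon\ge\mu/2$.
\end{proof}

\begin{remark}
The mixing in Theorem~\ref{thm:main} can be much faster than the decay of the incremental $\ell_1$-gain used in \cite{afhcg}. Consider our chain on $\cT_{N,L}$. If $\bbf^s$ has gain at most $\frac12$ on $\cS_{n-1}$, then Theorem~\ref{thm:lower} gives $s\lceil\log_2(16N)\rceil\ge NL/4$. Its mixing time is nevertheless $O(L)$, whatever the value of $N$.
\end{remark}

\subsection{\bf Case of a single influence matrix}

The exponential and linear models of \cite{afhcg} adapt only the weight that an individual gives to herself. No such adaptation achieves diameter time on a path, so the second influence matrix in \eqref{eq:form} is needed.

\begin{prop}
Let $G$ be the path with $n=3k$ nodes, let $\bpi$ be uniform, and let $\bC$ be a stochastic matrix on $G$. Let $\bPi=\bR+(\bI-\bR)\bC$, where $\bR$ is diagonal with entries in $[0,1]$ and may depend arbitrarily on time and on $\bp$. Then the mixing time is at least $n^2/108$.
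\end{prop}

\begin{proof}
Let $t$ be the mixing time, assumed finite. From any point mass, $\bp(t)$ gives at least $\frac13-\frac14=\frac1{12}$ to each outer third of the path. Given the initial condition, $\bp(t)$ is the law of a walker who follows $\bC$ with pauses. So the $\bC$-chain visits a given outer third within $t$ steps with probability at least $\frac1{12}$, from every start. Its expected hitting time of that third is then at most $12t$.

In particular, the nodes $k$ and $2k+1$ lie in one recurrent class, and their commute time is at most $24t$. On this class the chain is reversible, with stationary law $\bm c$, say. By the commute time identity \cite[Ch.~10]{lp}, the commute time equals $\sum_{i=k}^{2k}1/(c_iC_{i,i+1})$. Reversibility gives $\sum_ic_iC_{i,i+1}\le\frac12$. By the Cauchy--Schwarz inequality, $24t\ge2(k+1)^2$.
\end{proof}

\section{Disturbances}\label{sec:dist}

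The effect of bias and noise was raised as a research direction in \cite{afhcg}. For our chain it obeys a square-root law, and on the trees above no order-preserving chain that fixes the target does better, up to a constant.

\begin{prop}\label{prop:dist}
Consider $\bp(t+1)=\bbf(\bp(t))+\bxi(t)$, where the possibly random disturbances keep $\bp(t)$ in $\cS_{n-1}$.
\begin{itemize}
\item[(a)] If $\bbf$ is the map of Theorem~\ref{thm:main} and $\mathbb E\|\bxi(t)\|_1\le\eta$ for all $t$, then for $t\ge1$,
\[
\mathbb E\|\bp(t)-\bpi\|_1\le1200\,D/t+71\sqrt{D\eta}.
\]
\item[(b)] Let $N\ge8$ be a multiple of $4$, let $\bbf$ be an order-preserving chain on $\cT_{N,L}$ that fixes the uniform $\bpi$, and let $\eta=8/n$. Some disturbances with $\|\bxi(t)\|_1\le\eta$ move the state from $\bpi$ to distance at least $\frac18\sqrt{D\eta}$.
\end{itemize}
\end{prop}

\begin{proof}
For (a), we may assume $0<\eta\le2$. Compare $\bp(t)$ with $\bbf^s(\bp(t-s))$. Contractivity and Theorem~\ref{thm:main} give
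\[
\mathbb E\|\bp(t)-\bpi\|_1\le1200D/s+s\eta\quad\mbox{for }1\le s\le t .
\]
Take $s=\min\{t,\lceil\sqrt{1200D/\eta}\,\rceil\}$.

For (b), put $T:=NL/4$, $\bq(0):=\bpi$ and $\bq(s+1):=\bbf(\bq(s))+\frac4n\be_o$. For $s\le T$ we have $\bq(s)\ge\bpi$ and $\|\bq(s)\|_1\le1+\mu$, so $\bq(s)[P]\le2\mu$. Choose $v\in P$ with $\sum_{s<T}q_v(s)\le\mu/2$, and let $Z$ be the set beyond $v$.

At each of $T$ steps, let the disturbance move mass $4/n$ from $Z$ to $o$. If this is always possible, then $\bp(s)\le\bq(s)$ throughout, and $\bp(T)[Z]\le\bpi[Z]+\mu/2-\mu$. If it is impossible at some step, apply no disturbance there. Then $Z$ holds less than $4/n\le\mu/2$, while $\bpi[Z]\ge\mu$. In both cases the distance from $\bpi$ reaches $\mu$. Finally, $\mu^2\ge L/(2n)\ge D\eta/64$.
\end{proof}

\begin{remark}
Part (a) covers finite populations. Let $Q$ agents move independently according to $\bPi(\bp)$, where $\bp$ is their current empirical distribution. The $j$th entry of the next empirical distribution has mean $\bbf(\bp)_j$ and variance at most $\bbf(\bp)_j/Q$. Thus (a) holds with $\eta=\sqrt{n/Q}$.

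It also covers smoothing. Extend $F_{ij}$ by $I_{ij}x$ for $x<0$, convolve it with a smooth probability density supported in $[0,a]$, and subtract the value at zero. The result is a $C^\infty$ local rule whose map is within $2an$ of $\bbf$. At any fixed accuracy, therefore, the speed depends neither on the kinks of the rule nor on infinite precision.
\end{remark}

\section{Concluding remarks and further research directions}\label{sec:conclusion}

On an undirected network, the fastest mixing time of a contractive nonlinear Markov chain is of the order of the diameter, and a rule in which each node observes only its own probability attains it. In the worst case over networks and targets, order-preserving chains need $\Theta(D/\epsilon)$ steps to reach accuracy $\epsilon$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). If the total mass is only known to be at most one, logarithmic factors in $1/\epsilon$ are the most that is lost (Theorem~\ref{thm:unknown}).

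Three questions remain open. First, Theorem~\ref{thm:lower} concerns particular trees, and we do not know the best dependence on $\epsilon$ for a given network and target. Second, we do not know whether the logarithms in Theorem~\ref{thm:unknown} are necessary. Third, our layers are computed from a global view of the network. It would be of interest to find out whether individuals can learn comparable rules from local interactions alone.

\end{document}
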